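\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{thm-restate}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\BUnit}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Lower bounds on the numbers of edges and irreducible pairs\\
of a Gomory corner polyhedron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chirkov, Veselov, Gribanov, Malyshev and Zolotykh bounded the number of edges
of an $n$-dimensional corner polyhedron of determinant $\delta$ by
$O_n(\log^{2n-3}\delta)$. Their argument rests on the fact that the ends of an
edge form an \emph{irreducible pair}: their sum is not the sum of two feasible
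points off the edge. We prove that, for fixed $n\geq4$, the maximum number of
irreducible pairs has order exactly $\log^{2n-4}\delta$. Thus the edge bound can
be lowered by one logarithm, and irreducibility alone cannot lower it further.

For the edges themselves, we show that counting all pairs of vertices is almost
optimal in high dimension. For fixed $\delta$ and growing $n$, the maximum
number of edges has order $n^{s(\delta)}$, with an explicit exponent
$s(\delta)=2\log_2\delta+O(1)$. For fixed $k$ and all $\delta$ outside a set of
logarithmic density zero, every master polyhedron of the cyclic group of order
$\delta$ with nonzero right-hand side has $V^{k+1-o(1)}$ bounded
$k$-dimensional faces, where $V$ is its number of vertices.
\end{abstract}

\section{Introduction}

Let $L\subseteq\ZZ^n$ be a full-dimensional lattice of determinant $\delta$, let
$b\in\ZZ^n\setminus L$, and put
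\[
  G=\{x\in b+L : x\geq0\}.
\]
The polyhedron $\conv(G)$ is the \emph{corner polyhedron} of R.~E.~Gomory
\cite{Gomory}. An \emph{edge} is a bounded one-dimensional face.

A point of $G$ is \emph{irreducible} if it is not the midpoint of two other
points of $G$. Vertices are irreducible, and V.~Shevchenko \cite{Shevchenko}
showed that there are only $O_n(\log^{n-1}\delta)$ irreducible points. The
resulting bound on the number of vertices has the correct order
\cite{VeselovChirkov}. Squaring it gives the exponent $2n-2$ for edges. This
exponent was recently improved.

\begin{theorem}[Chirkov, Veselov, Gribanov, Malyshev, Zolotykh \cite{Source}]
\label{thm:source}
The polyhedron $\conv(G)$ has at most $2n6^n(1+\log_2 2\delta)^{2n-3}$
one-dimensional faces.
\end{theorem}

We ask how far this bound, and the argument behind it, can be improved. Call two
distinct irreducible points $p,q$ an \emph{irreducible pair} if
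\[
  x,y\in G,\quad x+y=p+q\quad\Longrightarrow\quad x,y\in[p,q].
\]
The ends of an edge form an irreducible pair. This is all that the edge count in
\cite{Source} needs: supporting hyperplanes serve there only to show that no
third vertex $v$ satisfies $v\leq p+q$. Our first two theorems determine how
many irreducible pairs there can be. Throughout, $m=\lfloor\log_2\delta\rfloor$.

\begin{restatable}{theorem}{ThUpper}\label{thm:upper}
Let $n\geq4$. The number of irreducible pairs, and hence the number of edges of
$\conv(G)$, is at most
\[
  n^3\,3^n\binom{2m+2n-4}{2n-4}.
\]
\end{restatable}

\begin{restatable}{theorem}{ThLower}\label{thm:lower}
Let $n\geq4$ and $\log_2\delta\geq16n$. There is an $n$-dimensional corner
polyhedron $\conv(G)$ of determinant at most $\delta$ that has at least
\[
  \left(\frac{\log_2\delta}{2^{11}n}\right)^{2n-4}
\]
irreducible pairs $\{p,q\}$ of vertices. Moreover, for each of these pairs and
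each positive integer $r\leq\delta^{1/(16n)}$, the only way to write $rp+rq$ as
a sum of $2r$ points of $G$ is to take $p$ and $q$ exactly $r$ times each.
\end{restatable}

In the range of Theorem~\ref{thm:lower}, the bound of Theorem~\ref{thm:upper} is
at most $(C\log_2\delta/n)^{2n-4}$ with an absolute constant $C$. So the two
theorems agree in their dependence on $n$ as well, up to a factor $2^{O(n)}$.
The pairs in Theorem~\ref{thm:lower} are not claimed to be edges, and we do not
determine the order of the number of edges for fixed $n$. The theorem shows that
an exponent below $2n-4$ cannot be reached through irreducibility, even if sums
of $\delta^{1/(16n)}$ points are examined.

The next two theorems are lower bounds for actual faces. For an integer
$\delta\geq2$, put
\[
  s(\delta)=\max\{\alpha+\beta : \alpha,\beta\in\ZZ_{\geq1},\
  2^\alpha+2^\beta\leq\delta+2\}.
\]
Then $2m-2\leq s(\delta)\leq2m$.

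\begin{restatable}{theorem}{ThHigh}\label{thm:high}
Let $\delta\geq2$, $s=s(\delta)$ and $n\geq s$. The maximum number of edges of an
$n$-dimensional corner polyhedron of determinant at most $\delta$ lies between
$\lfloor n/s\rfloor^{s}$ and $(44n/s)^{s}$.
\end{restatable}

For determinants $\delta=2^{m+1}-2$, this is the square of the maximum number of
vertices, up to a factor that does not depend on $n$
(Corollary~\ref{cor:square}). The example behind Theorem~\ref{thm:high} is a
congruence with repeated coefficients, but the same effect occurs without
repetitions. For $b\in\{1,\dots,\delta-1\}$, Gomory's \emph{cyclic master
polyhedron} is
\[
  P(\delta,b)=\conv\Bigl\{x\in\ZZ_{\geq0}^{\delta-1} :
  \sum_{g=1}^{\delta-1}gx_g\equiv b \pmod\delta\Bigr\}.
\]

\begin{restatable}{theorem}{ThMaster}\label{thm:master}
There is a set $\MC$ of positive integers, with $O(\sqrt Y\log^2Y)$ elements up
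to $Y$, that has the following property. Fix $k\geq1$, let $\delta$ be
sufficiently large with $\lfloor\log_2\delta\rfloor\notin\MC$, and let
$1\leq b<\delta$. If $P(\delta,b)$ has $V$ vertices, then its number of bounded
$k$-dimensional faces lies between
\[
  V^{\,k+1-O_k(1/\sqrt{\log\delta})}\qquad\text{and}\qquad V^{k+1}.
\]
\end{restatable}

The excluded values of $\delta$ have logarithmic density zero. We do not know
whether it is necessary to exclude them.

\subsection{Motivation}

The vertex bounds of Shevchenko \cite{Shevchenko} and of Hayes and Larman
\cite{HayesLarman} use no property of a vertex other than irreducibility.
Chirkov and Zolotykh \cite{ChirkovZolotykh} proved that, for general polytopes
too, irreducible points obey the same bound as the vertices of the integer hull.
Matching lower bounds are due to Veselov (see \cite{VeselovChirkov}) and to
B\'ar\'any, Howe and Lov\'asz \cite{BHL}. For vertices, therefore, nothing is
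lost by relaxing extremality to irreducibility.

It is natural to try the same relaxation for edges. It is close to the
\emph{rhombus criterion} of Linusson and Restadh \cite{Rhombus}, which
characterizes adjacency in many $0/1$-polytopes. B\'ar\'any \cite{Barany}
suggests that the exponent $n-1$ is correct for faces of every dimension.
Theorem~\ref{thm:lower} shows that, for $n\geq4$, the relaxation cannot give this
exponent.

The authors of \cite{Source} also propose corner polyhedra as the first step
towards bounds on the higher-dimensional faces of general integer hulls.
Theorems~\ref{thm:high} and~\ref{thm:master} limit such bounds when the dimension
is allowed to grow. Vertices and adjacency in master polyhedra were studied by
Shlyk \cite{ShlykMaster}, who also showed that the related polytope of
partitions of $N$ has at most $2^{O(\log^2N)}$ vertices \cite{ShlykGrowth}. We
are not aware of earlier lower bounds that separate the number of edges of these
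polyhedra from the number of vertices by a power.

Several of our tools are classical. The dyadic boxes come from
\cite{Shevchenko,HayesLarman}, and comparing the boxes of two endpoints, modulo
shifts along $\BUnit$, is the idea of \cite{Source}. Averaging over congruences
to obtain many vertices goes back to Veselov. The inequality used in
Section~\ref{sec:high} is Gomory's mixed-integer cut; for knapsack polytopes as
faces of cyclic master polyhedra, see \cite{AEGJ}.

\subsection{Notation and definitions}

Inequalities between vectors, strict or not, are required to hold in every
coordinate, and $\max(p,q)$ is the coordinatewise maximum. The \emph{support} of
a vector is the set of its nonzero coordinates. For $x\in\ZZ_{\geq0}^n$, define
$t(x)\in\ZZ_{\geq0}^n$ by
\[
  2^{t(x)_i}-1\leq x_i\leq2^{t(x)_i+1}-2 .
\]
The points with a given value of $t$ form a \emph{box} of
$2^{t_1+\dots+t_n}$ points.

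A finite set $S$ of positive integers is called \emph{extreme} if $\BUnit$ is a
vertex of
\[
  \conv\Bigl\{x\in\ZZ_{\geq0}^S : \sum_{g\in S}gx_g=\sum_{g\in S}g\Bigr\}.
\]
If every element of $S$ exceeds the sum of the smaller ones, then $S$ is extreme.
Indeed, $\BUnit$ is then the lexicographically largest solution, with the largest
element read first.

\section{An upper bound on the number of irreducible pairs
(proof of Theorem~\ref{thm:upper})}

The first two parts of the following lemma are due to Gomory \cite{Gomory} and
Shevchenko \cite{Shevchenko}, respectively.

\begin{lemma}\label{lem:basic}
Let $p$ and $q$ be irreducible points of $G$.
\begin{enumerate}
\item[(a)] The integer points $x$ with $0\leq x\leq p$ are pairwise incongruent
modulo $L$. In particular, $\sum_i t(p)_i\leq m$, and the support of $p$ has at
most $m$ elements.
\item[(b)] If $t(q)\leq t(p)$, then $q=p$. In particular, any $n-1$ prescribed
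coordinates of $t(p)$ determine $p$.
\item[(c)] If $\{p,q\}$ is an irreducible pair, then every $x\in G$ with
$x\leq p+q$ lies on $[p,q]$, and no irreducible point $v$ satisfies
$v<\max(p,q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If two such points $x,y$ are congruent, then $p\pm(x-y)\in G$, so $x=y$.
Hence $\prod_i(p_i+1)\leq\delta$.

(b) We have $q\leq2p$. Thus $2p-q\in G$, and $p$ is the midpoint of $q$ and
$2p-q$. For the second claim, note that two vectors differing in one coordinate
are comparable.

(c) The first claim holds because $p+q-x\in G$. The points of $G$ on $[p,q]$ are
equally spaced, so only $p$ and $q$ are irreducible among them. Finally,
$p<\max(p,q)$ would give $p<q$, contrary to (b), and the same applies to $q$.
\end{proof}

\begin{lemma}\label{lem:code}
Let $n\geq4$, and let $X$ be a set of irreducible points of $G$. The number of
pairs $\{p,q\}\subseteq X$ such that no $v\in X$ satisfies $v<\max(p,q)$ is at
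most $n^3 3^n\binom{2m+2n-4}{2n-4}$.
\end{lemma}

\begin{proof}
We encode each pair by one of at most $n^33^n$ \emph{labels} and a \emph{list} of
at most $2n-4$ nonnegative integers with sum at most $2m$. The label fixes the
length of the list. It suffices to show that the code determines the pair.

Put $u=t(p)$, $w=t(q)$ and
\[
  I=\{i : u_i>w_i\},\qquad J=\{i : u_i<w_i\},\qquad K=\{i : u_i=w_i\}.
\]
By Lemma~\ref{lem:basic}(b), both $I$ and $J$ are nonempty. Order the pair so
that $|J|\geq|I|$, and let $i_1=\min I$. The label contains the partition
$(I,J,K)$.

Suppose first that $|K|\geq2$. List $u_2,\dots,u_n$ and the $w_i$ with
$i\in(I\cup J)\setminus\{i_1\}$. These are $2n-2-|K|\leq2n-4$ numbers, and their
sum is at most $2m$ by Lemma~\ref{lem:basic}(a). By Lemma~\ref{lem:basic}(b),
they determine $p$, then $w$ on $K$, and then $q$.

Now suppose that $|K|\leq1$, so that $|J|\geq2$. Add three indices to the label:
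\begin{itemize}
\item $i_*\in I\cup K$, minimizing $u_i$;
\item $j_*\in J$, minimizing $w_j$;
\item $j_0\in J$, minimizing $w_j-u_j$.
\end{itemize}
Let $j_1=\min(J\setminus\{j_0\})$. The list consists of the numbers
\begin{align*}
  &u_i-u_{i_*}\quad(i\in(I\cup K)\setminus\{i_*\}),
  &&u_j\quad(j\in J\setminus\{j_1\}),\\
  &w_j-w_{j_*}\quad(j\in J\setminus\{j_*\}),
  &&w_i\quad(i\in I\setminus\{i_1\}),
\end{align*}
followed by $w_{j_*}$ if $|K|=1$. Its length is $2(|I|+|J|+|K|)-4=2n-4$, and its
sum is again at most $2m$.

Let $(p',q')$ have the same code, and put $u'=t(p')$, $w'=t(q')$. There are
integers $\lambda,\mu$ such that $u'_i=u_i+\lambda$ on $I\cup K$ and
$w'_j=w_j+\mu$ on $J$. Also, $u'_{j_0}=u_{j_0}$. By the choice of $j_0$, every
$j\in J$ satisfies
\[
  w_j-u'_j=w'_j-u'_j-\mu\geq w'_{j_0}-u'_{j_0}-\mu=w_{j_0}-u_{j_0}>0 .
\]
If $\lambda<0$, it follows that $u'<\max(u,w)$. Then $p'<\max(p,q)$, which is
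forbidden. Exchanging the two pairs excludes $\lambda>0$. So $u$ and $u'$ agree
outside $j_1$, and $p=p'$.

If $|K|=1$, then $\mu=0$ because $w_{j_*}$ is listed, and $w'=u=w$ on $K$. If
$K=\varnothing$ and $\mu<0$, then $w'<w$ on $J$ and $w'<u$ on $I$, so
$q'<\max(p,q)$. This is forbidden, and $\mu>0$ is excluded by symmetry. In both
cases $w$ and $w'$ agree outside $i_1$, and $q=q'$.
\end{proof}

\ThUpper*

\begin{proof}
Apply Lemma~\ref{lem:code} to the set of all irreducible points, and use
Lemma~\ref{lem:basic}(c).
\end{proof}

\section{A lower bound on the number of irreducible pairs
(proof of Theorem~\ref{thm:lower})}

We place two large families of vertices in two parallel hyperplanes. An exchange
between a point of one family and a point of the other will force a short vector
in $L$, and a random congruence removes all such vectors.

Let $n\geq4$, $d=n-1$ and $h=2^\tau$, where $\tau$ is a positive integer. By
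Bertrand's postulate, there is a prime $\ell$ with
\[
  8^nh^{2d}\leq\ell\leq2\cdot8^nh^{2d}.
\]
Put $T=\ell-1$ and $\gamma(x)=x_1+x_2-x_3-x_4$. For
$(a,a_0)\in(\ZZ/\ell\ZZ)^{n+1}$, define
\begin{equation}\label{eq:G}
  G=\bigl\{x\in\ZZ_{\geq0}^n : \gamma(x)\equiv T \pmod{2T},\quad
  a^\top x\equiv a_0 \pmod\ell\bigr\}.
\end{equation}
If $G$ is nonempty, then $\conv(G)$ is a corner polyhedron of determinant at most
$2T\ell$. On $G$, the value of $\gamma$ is an odd multiple of $T$.

The first family of candidates is
\[
  P=\Bigl\{p\in\ZZ_{\geq0}^n : \gamma(p)=T,\quad t(p)_i<\tau\ \ (i\geq3),\quad
  \sum_{i\geq2}t(p)_i=2d\tau\Bigr\}.
\]
Each of the $\tau^{n-2}$ choices of $t(p)_3,\dots,t(p)_n$ fixes $t(p)_2$ and
leaves $h^{2d}$ choices of $p_2,\dots,p_n$. The remaining coordinate
$p_1=T-p_2+p_3+p_4$ is nonnegative, since $p_2<2h^{2d}\leq T$. Hence
$|P|=\tau^{n-2}h^{2d}$. For $p\in P$, put
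\[
  f_p(x)=\sum_{i\geq2}\frac{x_i}{p_i+1},\qquad
  S_p=\{x\in\ZZ_{\geq0}^n : \gamma(x)=T,\ f_p(x)<d\}.
\]
Note that $p\in S_p$.

Exchanging $(x_1,x_2)$ with $(x_3,x_4)$ turns $P$ into the second family $Q$, on
which $\gamma=-T$, and defines sets $S_q$ for $q\in Q$. We have
\begin{equation}\label{eq:small}
  p_i<h\quad(i\notin\{1,2\}),\qquad q_i<h\quad(i\notin\{3,4\})
\end{equation}
for all $p\in P$ and $q\in Q$. Finally, let
\[
  Z=\{z\in\ZZ^n\setminus\{0\} : \gamma(z)=0,\ \|z\|_\infty\leq3h^2\}.
\]
A pair $(p,q)\in P\times Q$ is \emph{good} if
\[
  G\cap S_p=\{p\},\qquad G\cap S_q=\{q\},\qquad
  a^\top z\not\equiv0\pmod\ell\ \text{ for all } z\in Z.
\]

\begin{lemma}\label{lem:many}
For some $(a,a_0)$, there are at least $\tau^{2n-4}/(8\cdot64^n)$ good pairs.
\end{lemma}

\begin{proof}
A point $x\in S_p$ is determined by the quotients and remainders of $x_i$ modulo
$p_i+1$ for $i\geq2$. The quotients have sum less than $d$. Therefore
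\[
  |S_p|\leq\binom{2d}{d}\prod_{i\geq2}(p_i+1)\leq4^d\cdot2^dh^{2d}\leq\ell/8 .
\]
The same bound holds for $S_q$, and $|Z|\leq(6h^2+1)^d\leq\ell/8$. For $x\in S_p$
and $i\geq2$, we have $0\leq x_i<2dh^{2d}<\ell$. So distinct points of $S_p$ are
incongruent modulo $\ell$, and the same is true of $S_q$. The vectors of $Z$ are
also nonzero modulo $\ell$.

Fix $(p,q)$, and choose $(a,a_0)$ uniformly at random. Since
$\gamma(q-p)=-2T\not\equiv0\pmod\ell$, the event $p,q\in G$ has probability
$\ell^{-2}$. Condition on this event. The pair fails to be good exactly when
$a^\top z\equiv0$ for some nonzero vector $z$ in
\[
  (S_p-p)\cup(S_q-q)\cup Z .
\]
Each such $z$ is nonzero modulo $\ell$ and has $\gamma(z)=0$. It is therefore
linearly independent of $q-p$ modulo $\ell$, and $a^\top z\equiv0$ has
conditional probability $1/\ell$. Thus $(p,q)$ is good with probability at least
$(1-3/8)\ell^{-2}$. The expected number of good pairs is at least
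$|P|^2/(2\ell^2)\geq\tau^{2n-4}/(8\cdot64^n)$.
\end{proof}

\begin{lemma}\label{lem:vertex}
If $(p,q)$ is good, then $p$ and $q$ are vertices of $\conv(G)$.
\end{lemma}

\begin{proof}
By symmetry, it is enough to treat $p$. Consider the affine function
\[
  f(x)=f_p(x)+\frac{d}{2T}\bigl(\gamma(x)-T\bigr).
\]
We have $f(p)<d$. Let $x\in G\setminus\{p\}$, and write $\gamma(x)=jT$ with $j$
odd. If $j=1$, then $x\notin S_p$, so $f(x)\geq d$. If $j\geq3$, the second term
of $f(x)$ is already at least $d$. If $j\leq-1$, then $x_3+x_4\geq|j|T$. By
\eqref{eq:small} and $T\geq2dh$,
\[
  f(x)\geq\frac{|j|T}{h}-\frac{d(|j|+1)}{2}
  \geq|j|\Bigl(\frac Th-d\Bigr)\geq d .
\]
Hence $p$ is the unique minimizer of $f$ on $G$.
\end{proof}

\begin{lemma}\label{lem:unique}
Let $(p,q)$ be good, and let $1\leq r\leq h$. If
$rp+rq=x^{(1)}+\dots+x^{(2r)}$ with all $x^{(i)}\in G$, then $r$ of the summands
equal $p$ and the other $r$ equal $q$.
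\end{lemma}

\begin{proof}
Write $\gamma(x^{(i)})=j_iT$. The $j_i$ are odd, and their sum is zero. Adding
the first two coordinates and using \eqref{eq:small}, we obtain
\[
  T\sum_{j_i>0}j_i\leq r(p_1+p_2+q_1+q_2)=r(T+p_3+p_4+q_1+q_2)
  \leq rT+4h^2<(r+1)T .
\]
So $\sum_i|j_i|\leq2r$. It follows that $r$ of the $j_i$ equal $1$ and the other
$r$ equal $-1$. Put
\[
  z=\sum_{j_i=1}x^{(i)}-rp=rq-\sum_{j_i=-1}x^{(i)} .
\]
Then $\gamma(z)=0$, $a^\top z\equiv0\pmod\ell$ and $-rp\leq z\leq rq$. By
\eqref{eq:small},
\[
  z_1,z_2\leq h^2,\qquad z_3,z_4\geq-h^2,\qquad |z_i|\leq h^2\quad(i\geq5).
\]
Together with $z_1+z_2=z_3+z_4$, this gives $\|z\|_\infty\leq3h^2$. Since the
pair is good, $z=0$. Thus $p$ is the average of the summands with $j_i=1$, and
$q$ is the average of the others. Both points are vertices by
Lemma~\ref{lem:vertex}, and the claim follows.
\end{proof}

\ThLower*

\begin{proof}
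Take $\tau=\lfloor\log_2\delta/(8n)\rfloor$. Then $\tau\geq\log_2\delta/(16n)$,
so $h\geq\delta^{1/(16n)}$. Choose $(a,a_0)$ by Lemma~\ref{lem:many}. The
determinant of \eqref{eq:G} is less than $2\ell^2$, and
\[
  \log_2(2\ell^2)\leq4d\tau+6n+3\leq\log_2\delta .
\]
By Lemmas~\ref{lem:vertex} and~\ref{lem:unique}, every good pair has the required
properties. Since $P$ and $Q$ are disjoint, different good pairs give different
unordered pairs. It remains to note that $8\cdot64^n\leq128^{2n-4}$ for
$n\geq4$.
\end{proof}

In this example, the first and third coordinates of $p+q$ lie between $T/2$ and
$2T$. For fixed $n$, the sums therefore occupy $O(\tau^{n-2})$ boxes, and one box
receives $\Omega(\tau^{n-2})$ good pairs. So the exponent $n-2$ in the estimate
for a single box, \cite[Lemma~3]{Source}, is also optimal for irreducible pairs.

The exponent $2n-4$ has an algebraic meaning as well. The \emph{vertex ideal} of
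$\conv(G)$ is the ideal in a polynomial ring over a field that is generated by
the monomials whose exponent vectors are the vertices.

\begin{corollary}
For fixed $n\geq4$, the maximum number of minimal first syzygies of the vertex
ideal, over corner polyhedra of determinant at most $\delta$, has order
$\log^{2n-4}\delta$.
\end{corollary}

\begin{proof}
We use two standard facts on monomial ideals \cite[Chapters~3 and~6]{MS}. The
syzygies are generated by those of the pairs of generators $p,q$ for which no
generator $v$ satisfies $v<\max(p,q)$. Each pair for which no third generator
satisfies $v\leq\max(p,q)$ contributes its own minimal syzygy. Now apply
Lemma~\ref{lem:code} to the set of vertices for the upper bound, and
Theorem~\ref{thm:lower} for the lower bound.
\end{proof}

\section{The number of edges in high dimension
(proof of Theorem~\ref{thm:high})}\label{sec:high}

We need an analogue of Lemma~\ref{lem:basic}(a) for pairs, and a standard
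property of joins of polytopes.

\begin{lemma}\label{lem:support}
If $\{p,q\}$ is an irreducible pair, then the support of $p+q$ has at most
$s(\delta)$ elements.
\end{lemma}

\begin{proof}
Let $A$ and $B$ be the supports of $p$ and $q$. Put $\alpha=|A|$, $\beta=|B|$ and
$\kappa=|A\cap B|$, so that $1\leq\alpha,\beta\leq m$. By
Lemma~\ref{lem:basic}(a), the $0/1$-vectors supported in $A$ occupy $2^\alpha$
classes modulo $L$, and those supported in $B$ occupy $2^\beta$ classes.

Suppose that a vector $x$ of the first kind is congruent to a vector $y$ of the
second kind. Then $p-x+y\in G$ and $p-x+y\leq p+q$. By Lemma~\ref{lem:basic}(c),
$y-x$ is a nonnegative multiple of $q-p$. Since $\|y-x\|_\infty\in\{0,1\}$, there
are at most two possibilities for $y-x$. This difference and the restriction of
$x$ to $A\cap B$ determine $(x,y)$. So at most $2^{\kappa+1}$ classes are shared,
and
\begin{equation}\label{eq:pair}
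  2^\alpha+2^\beta-2^{\kappa+1}\leq\delta .
\end{equation}

We must show that $\alpha+\beta-\kappa\leq s(\delta)$. For $\kappa=0$, this
follows from \eqref{eq:pair} and the definition of $s(\delta)$. For
$\kappa\geq1$, it follows from $s(\delta)\geq\max(2,2m-2)$, unless
$\alpha=\beta=m\geq2$ and $\kappa=1$. In that case, \eqref{eq:pair} gives
$\delta+2\geq2^{m+1}-2\geq2^m+2^{m-1}$, so $s(\delta)\geq2m-1$.
\end{proof}

\begin{lemma}\label{lem:join}
Let $K_0,\dots,K_k$ be polytopes in a hyperplane $\pi^\top x=1$ such that no
coordinate takes nonzero values on two of them. Suppose that
$\conv(K_0\cup\dots\cup K_k)$ is a face of $\conv(G)$. If $v_i$ is a vertex of
$K_i$ for each $i$, then $v_0,\dots,v_k$ are the vertices of a $k$-dimensional
face of $\conv(G)$.
\end{lemma}

\begin{proof}
Since $\pi^\top x=1$ on $K_i$, there is a linear function $f_i$ that vanishes at
$v_i$ and is positive on the rest of $K_i$. Delete from $f_i$ the coordinates
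that vanish identically on $K_i$. Then $f_i=0$ on every other $K_j$. The sum
$f_0+\dots+f_k$ is nonnegative on the union of the polytopes and vanishes there
only at $v_0,\dots,v_k$. These points are nonzero and have disjoint supports, so
they are linearly independent.
\end{proof}

\ThHigh*

\begin{proof}
The function $s(\delta)$ is nondecreasing. By Lemma~\ref{lem:support}, the
supports of the two ends of an edge lie in a common set of $s$ coordinates. By
Lemma~\ref{lem:basic}(a,b), at most $\binom{m+s}{s}\leq4^s$ vertices are
supported in such a set; here we use $m\leq s$. So the number of edges is at
most $\binom ns16^s\leq(44n/s)^s$.

For the lower bound, take $\alpha,\beta\geq1$ with $\alpha+\beta=s$ and
$\delta'=2^\alpha+2^\beta-2\leq\delta$. Assign each of the $s$ weights
\[
  1,2,\dots,2^{\alpha-1},\qquad -1,-2,\dots,-2^{\beta-1}
\]
to $\lfloor n/s\rfloor$ coordinates, and give weight zero to the remaining
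coordinates. Write the weighted sum of the coordinates of $x$ as $x^+-x^-$, where
$x^+$ comes from the positive weights and $x^-$ from the negative ones. The set
\[
  G=\{x\in\ZZ_{\geq0}^n : x^+-x^-\equiv2^\alpha-1\pmod{\delta'}\}
\]
has determinant $\delta'$. Each of its points satisfies $x^+-x^-\geq2^\alpha-1$
or $x^--x^+\geq2^\beta-1$. Hence
\[
  \frac{x^+}{2^\alpha-1}+\frac{x^-}{2^\beta-1}\geq1
\]
on $G$, with equality exactly when $(x^+,x^-)$ equals $(2^\alpha-1,0)$ or
$(0,2^\beta-1)$.

Consider the face on which equality holds and the coordinates of weight zero
vanish. It is the convex hull of two knapsack polytopes $K_0$ and $K_1$, as in
Lemma~\ref{lem:join}. Choose one coordinate of each positive weight, set these
coordinates to $1$, and set all others to $0$. This gives a vertex of $K_0$,
because $\{1,2,\dots,2^{\alpha-1}\}$ is extreme. So $K_0$ has at least
$\lfloor n/s\rfloor^\alpha$ vertices, and likewise $K_1$ has at least
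$\lfloor n/s\rfloor^\beta$. Lemma~\ref{lem:join} gives $\lfloor n/s\rfloor^s$
edges.
\end{proof}

\begin{corollary}\label{cor:square}
Let $m\geq1$, $\delta=2^{m+1}-2$ and $n\geq2m$. Let $V^*$ and $E^*$ be the
maximum numbers of vertices and edges of an $n$-dimensional corner polyhedron of
determinant at most $\delta$. Then $E^*\geq44^{-2m}(V^*)^2$.
\end{corollary}

\begin{proof}
Here $s(\delta)=2m$, so $E^*\geq(n/(4m))^{2m}$. Lemma~\ref{lem:basic}(a,b) gives
$V^*\leq\binom nm\binom{2m}{m}\leq(11n/m)^m$.
\end{proof}

\section{Faces of cyclic master polyhedra
(proof of Theorem~\ref{thm:master})}

We do not need the exact growth of the number of vertices. Instead, we compare
both vertices and faces with a single monotone function. Let $2^{\varphi(j)}$ be
the number of nonempty extreme subsets of $\{1,\dots,2^j\}$, and put
\[
  h(m)=\lceil(\log_2m)^2\rceil .
\]

\begin{lemma}\label{lem:phi}
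For $j\geq1$, an extreme subset of $\{1,\dots,2^j\}$ has at most $2j$ elements.
Moreover, $j^2/4-O(j)\leq\varphi(j)=O(j^2)$.
\end{lemma}

\begin{proof}
An extreme set has distinct subset sums, since otherwise $\BUnit$ is the midpoint
of two other solutions. Any $2j+1$ of its elements would give $2^{2j+1}$ distinct
sums between $0$ and $(2j+1)2^j$, which is impossible. This proves the first
claim and the upper bound on $\varphi$.

For the lower bound, choose one integer from $[4^i,2\cdot4^i)$ for each
$0\leq i<\lfloor j/2\rfloor$. Each chosen number exceeds the sum of the previous
ones, so all $\prod_i4^i$ sets obtained in this way are extreme.
\end{proof}

\begin{lemma}\label{lem:vertices}
The polyhedron $P(\delta,b)$ has at most $2^{\varphi(m+1)+m}$ vertices.
\end{lemma}

\begin{proof}
Let $p$ be a vertex, and let $S$ be its support. If $\BUnit_S$ were a convex
combination of other solutions of $\sum_{g\in S}gx_g=\sum_{g\in S}g$, then adding
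$p-\BUnit_S$ to them would show that $p$ is not a vertex. So $S$ is a nonempty
extreme subset of $\{1,\dots,2^{m+1}\}$. The coordinates of $t(p)$ on $S$ are
positive and have sum at most $m$. By Lemma~\ref{lem:basic}(b), at most
$\binom m{|S|}\leq2^m$ vertices have support $S$.
\end{proof}

\begin{lemma}\label{lem:faces}
Fix $k\geq1$. For all sufficiently large $\delta$ and all $1\leq b<\delta$, the
polyhedron $P(\delta,b)$ has at least $W$ vertices and at least $W^{k+1}$ bounded
$k$-dimensional faces, where $\log_2W=\varphi(m-h(m))-m$.
\end{lemma}

\begin{proof}
Put $M=2^{m-h(m)}$. A nonempty extreme subset of $\{1,\dots,M\}$ has size at most
$2m$ and sum at most $2mM$. Since $4m^2M\leq2^m$ for large $m$, there is a family
$\FC$ of at least $W$ such subsets with a common size $T\geq1$ and a common sum
$\sigma\leq TM$. Put $D=(T+1)^2$.

We claim that there are residues $\theta_0,\dots,\theta_k$ modulo $\delta$ such
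that
\begin{equation}\label{eq:generic}
  c_0\theta_0+\dots+c_k\theta_k+c'b+c''\not\equiv0\pmod\delta
\end{equation}
for all integers with $0<\max_i|c_i|\leq D$, $|c'|\leq D$ and $|c''|\leq DM$.
Choose the residues independently and uniformly. If $c_i\neq0$, then the
congruence has at most $|c_i|\leq D$ solutions $\theta_i$ for any values of the
other residues. So the probability that \eqref{eq:generic} fails for some
coefficients is at most
\[
  (2D+1)^{k+2}(2DM+1)\frac D\delta\leq(3D)^{k+4}\,2^{-h(m)} .
\]
This is less than $1$ for large $m$, because $D\leq(2m+1)^2$. The claim follows.

For $0\leq i\leq k$, let the $i$th \emph{block} consist of the residues
\[
  \theta_i+g\quad(1\leq g\leq M)\qquad\text{and}\qquad b-T\theta_i-\sigma .
\]
By \eqref{eq:generic} and $M<\delta$, all these residues are nonzero and pairwise
distinct. Denote the corresponding coordinates by $x_{i,g}$ and $w_i$. Let $\Phi$
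be the face of $P(\delta,b)$ on which all other coordinates vanish. Put
$y_i=\sum_gx_{i,g}$ and $j=\sum_iw_i$. On $\Phi$, the defining congruence becomes
\begin{equation}\label{eq:blocks}
  \sum_i(y_i-Tw_i)\theta_i+(j-1)b+\Bigl(\sum_{i,g}gx_{i,g}-j\sigma\Bigr)
  \equiv0\pmod\delta .
\end{equation}

Take a nonnegative integer solution whose coordinates have sum at most $T+1$. The
coefficients in \eqref{eq:blocks} are then within the bounds of
\eqref{eq:generic}, so $y_i=Tw_i$ for every $i$. Hence the sum of the coordinates
equals $(T+1)j$. The zero vector is not a solution, so $j=1$. Thus the solution
is supported in a single block $i$, with $w_i=1$, $y_i=T$ and
$\sum_ggx_{i,g}\equiv\sigma$. Both sides of the last congruence lie between $1$
and $TM<\delta$, so they are equal.

Let $K_i$ be the convex hull of the nonnegative integer points supported in block
$i$ with
\[
  w_i=1,\qquad\sum_gx_{i,g}=T,\qquad\sum_ggx_{i,g}=\sigma .
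\]
All these points satisfy \eqref{eq:blocks}. We have shown that the sum of the
coordinates is at least $T+1$ on $\Phi$, and that the face on which it equals
$T+1$ is $\conv(K_0\cup\dots\cup K_k)$.

For $S\in\FC$, consider the point with $w_i=1$ and $(x_{i,g})_g=\BUnit_S$. Since
$S$ is extreme, this point is a vertex of the face of $K_i$ on which $x_{i,g}=0$
for $g\notin S$. So each $K_i$ has at least $W$ vertices, and
Lemma~\ref{lem:join} completes the proof.
\end{proof}

\ThMaster*

\begin{proof}
A bounded $k$-dimensional face is determined by $k+1$ affinely independent
vertices. This gives the upper bound.

Let $\MC$ be the set of all $m$ such that $m\leq h(m)$ or
\[
  \varphi(m+1)-\varphi(m-h(m))>m^{3/2}.
\]
For a large integer $Y$, put $H=h(2Y)$. Since $\varphi$ is nonnegative and
nondecreasing, telescoping and Lemma~\ref{lem:phi} give
\[
  \sum_{Y<m\leq2Y}\bigl(\varphi(m+1)-\varphi(m-H)\bigr)
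  \leq(H+1)\,\varphi(2Y+1)=O(Y^2\log^2Y).
\]
So $\MC$ has $O(\sqrt Y\log^2Y)$ elements in $(Y,2Y]$. Summing over dyadic
intervals gives the same bound up to $Y$.

Now let $m=\lfloor\log_2\delta\rfloor\notin\MC$ be large, and take $W$ from
Lemma~\ref{lem:faces}. By Lemma~\ref{lem:vertices},
\[
  \log_2W\geq\varphi(m+1)-m^{3/2}-m\geq\log_2V-m^{3/2}-2m .
\]
By Lemma~\ref{lem:phi}, $\log_2V\geq\log_2W\geq m^2/5$. Therefore
$W\geq V^{1-O(1/\sqrt m)}$, and Lemma~\ref{lem:faces} gives the lower bound.
\end{proof}

\end{document}
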